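# Stability of θ-Convex Functions and θ-Monotone Operators, and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space of dimension at least two, and let $\theta(x,y)=-\varepsilon\|x-y\|^{\gamma-1}$ with $1\le\gamma\le2$. We study the largest possible graph distance from a cyclically θ-monotone operator with domain in the unit ball to the subdifferential of a convex function. It is proved that this distance is $\varepsilon^{q/(2q-\gamma)+o(1)}$ as $\varepsilon\to0$, where $q$ is the infimum of the power types of the equivalent uniformly convex norms on $X$. If $X$ has no such norm, the distance has exact order $\sqrt\varepsilon$. For $\gamma=1$ the lower bounds are realized by subdifferentials of Lipschitz θ-convex functions. The main tool is a renorming theorem whose hypothesis involves only finite separated sets. Also, when $X$ and $X^*$ are Asplund spaces, monotonicity is shown to be stable under a constant additive error exactly when $X$ is reflexive.

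2020 *Mathematics Subject Classification*. Primary 47H05; Secondary 46B03, 46B20, 39B82

*Keywords*. θ-monotone operator, θ-convexity, Hyers–Ulam stability, Superreflexivity, Renorming

## 1. Introduction

Many generalizations of monotonicity allow an error in the defining inequality. Examples are ε-monotone operators [15], γ-paramonotone operators [16] and pre-monotone operators [2, 12]. László [19] collected them under the name of θ-monotone operators and introduced the corresponding θ-convex functions. In [1] these notions were developed in Banach spaces, and several properties of monotone operators and convex functions were carried over to them.

Such results lead one to ask how far the new objects are from the classical ones. For the values of approximately convex functions, this question goes back to Hyers and Ulam [11]. Páles [21] obtained a first-order answer on an interval: when θ is constant, a θ-convex function is the sum of a convex function and a Lipschitz function. For operators, the natural comparison is between graphs (see also [8]). The Brøndsted–Rockafellar theorem [5] suggests that an error of size $\varepsilon$ can be removed by moving the graph a distance of order $\sqrt\varepsilon$.

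In this paper we find the optimal exponent of this estimate in every Banach space $X$ of dimension at least two. Let $\theta(x,y)=-\varepsilon\|x-y\|^{\gamma-1}$ with $1\le\gamma\le2$. Let $H_X^\gamma(\varepsilon)$ be the largest distance from a cyclically θ-monotone operator with domain in the unit ball to the subdifferential of a convex function. We prove that
$$
\lim_{\varepsilon\to0}\frac{\log H^\gamma_X(\varepsilon)}{\log\varepsilon}=\frac{q(X)}{2q(X)-\gamma},
$$
where $q(X)$ is the infimum of the power types of the equivalent uniformly convex norms on $X$. The right side is read as $1/2$ if there is no such norm. Thus the stability exponent and $q(X)$ determine each other, and the square root can be improved precisely in superreflexive spaces.

The upper estimate is a short consequence of [5]. The difficulty is in the converse, where a norm has to be produced from a stability estimate. Copies of $\ell_p^n$ cannot detect $q(X)$, since there are nonreflexive spaces of type 2 [14]. The known renorming theorems use arbitrary martingales [23], dentability [18] or uniformly convex functions on a whole ball [4, 10]. Stability, on the other hand, gives information only on separated sets. We show that this information suffices, with no loss in the infimum of the power types.

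The closest earlier result known to us is the theorem of Cepedello Boiso [6]: superreflexivity is equivalent to uniform approximation of Lipschitz functions on bounded sets by differences of convex functions. We borrow from it the idea of colouring a separated set with two colours, and we obtain the optimal exponent in that theorem as a by-product. Other links between martingales and differences of convex functions can be found in [17].

The remaining sections are arranged in the following way. Section 2 contains the definitions and the results that we quote. In Section 3 we prove the upper estimate, and in Section 4 the renorming theorem. The stability exponent is computed in Section 5. Finally, in Section 6 we drop cyclicity and relate the stability of monotonicity to reflexivity, in spaces $X$ such that $X$ and $X^*$ are Asplund.

## 2. Preliminaries

All Banach spaces are real. The closed unit ball of $X$ is $B_X$, and $B(x,r)$ is the open ball with centre $x$ and radius $r$. A set is *$r$-separated* if its distinct points are at distance at least $r$. The domain and the graph of $T:X\multimap X^*$ are $D(T)$ and $\operatorname{gr}(T)$, and graphs are assumed nonempty. We write $\partial$, $\partial^C$ and $\partial^{CR}$ for the convex, Clarke and Clarke–Rockafellar subdifferentials.

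**Definition 2.1.** Let $\theta:X\times X\to\mathbb R_-$ be symmetric.

(i) [1, 19] An operator $T$ is *θ-monotone* if $\langle x^*-y^*,x-y\rangle\ge\theta(x,y)\|x-y\|$ for all $(x,x^*),(y,y^*)\in\operatorname{gr}(T)$.

(ii) An operator $T$ is *cyclically θ-monotone* if
$$
\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\le-\sum_{i=0}^{n-1}\theta(x_i,x_{i+1})\|x_{i+1}-x_i\|
$$
whenever $(x_i,x_i^*)\in\operatorname{gr}(T)$ and $x_n=x_0$.

(iii) [1, Section 6] A function $f$ is *θ-convex* if, for $x,y\in\operatorname{dom}f$ and $\lambda\in[0,1]$,
$$
f((1-\lambda)x+\lambda y)\le(1-\lambda)f(x)+\lambda f(y)-\lambda(1-\lambda)\theta(x,y)\|x-y\|.
$$

For $1\le\gamma\le2$ put $\theta_{\varepsilon,\gamma}(x,y):=-\varepsilon\|x-y\|^{\gamma-1}$, so that $\theta_{\varepsilon,1}\equiv-\varepsilon$.

**Remark 2.2.** Let $f$ be lower semicontinuous and $\theta_{\varepsilon,\gamma}$-convex. By [1, Lemma 6.6], every $x^*\in\partial^{CR}f(x)$ satisfies $\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\|^\gamma$ for all $y$. Hence $\partial^{CR}f$ is cyclically $\theta_{\varepsilon,\gamma}$-monotone.

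**Definition 2.3.** For operators $T,S:X\multimap X^*$ set
$$
e(T,S):=\sup_{(x,x^*)\in\operatorname{gr}(T)}\ \inf_{(y,y^*)\in\operatorname{gr}(S)}\max\{\|x-y\|,\|x^*-y^*\|\}.
$$
Let $d_c(T)$ be the infimum of $e(T,\partial h)$ over all proper lower semicontinuous convex functions $h$ on $X$. Let $d_m(T)$ be the infimum of $e(T,S)$ over all monotone operators $S$. Finally, put
$$
H_X^\gamma(\varepsilon):=\sup\{d_c(T):T\text{ is cyclically }\theta_{\varepsilon,\gamma}\text{-monotone and }D(T)\subseteq B_X\}.
$$

**Theorem 2.4.** (Brøndsted–Rockafellar) [5] *Let $h$ be proper, lower semicontinuous and convex, and let $\delta>0$. Suppose that $h(y)\ge h(x)+\langle x^*,y-x\rangle-\delta^2$ for all $y\in X$. Then some $(y,y^*)\in\operatorname{gr}(\partial h)$ satisfies $\|y-x\|\le\delta$ and $\|y^*-x^*\|\le\delta$.*

For $p\ge2$, we call $X$ *$p$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $ct^p$ for some $c>0$. Let $q(X)\in[2,\infty]$ be the infimum of such $p$. A closed hyperplane $E\ne\{0\}$ of $X$ has $q(E)=q(X)$, because $X$ is isomorphic to $E\oplus\mathbb R$.

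**Theorem 2.5.** *Let $X$ be a Banach space.*

(i) [7, 23] *$X$ is superreflexive if and only if $q(X)<\infty$.*

(ii) [29] *If $X$ is $p$-convexifiable, there are a convex function $g$ which is Lipschitz on $B_X$ and a bounded map $j:B_X\to X^*$ such that*
$$
g(y)\ge g(x)+\langle j(x),y-x\rangle+\|y-x\|^p,\qquad x,y\in B_X.\tag{1}
$$

(iii) [23, 25] *A superreflexive space has Rademacher type greater than one. In particular, for every $\tau>0$ there is $m$ such that $\mathbb E\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi_1\|\le\tau$ for all independent, identically distributed $B_X$-valued simple random variables $\xi_i$.*

(iv) [13, 25] *If $X$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in B_X$ and $x_1^*,\dots,x_n^*\in B_{X^*}$ with $\langle x_i^*,x_k\rangle=1/2$ for $i\le k$ and $\langle x_i^*,x_k\rangle=0$ for $i>k$.*

Taking expectations in (1) shows that every finite martingale $(M_k)$ in $B_X$ satisfies
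$$
\sum_k\mathbb E\|M_k-M_{k-1}\|^p\le\sup_{B_X}g-\inf_{B_X}g.\tag{2}
$$

## 3. Approximation by subdifferentials

In this section we prove the upper estimate. The first step is Rockafellar's construction of a potential [26], carried out with an error term.

**Lemma 3.1.** *Let $\delta>0$. Suppose that $\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle\le n\delta^2$ for every $n$ and every cycle of length $n$ in $\operatorname{gr}(T)$. Then $d_c(T)\le\delta$.*

*Proof.* Fix $z_0\in\operatorname{gr}(T)$. For $z\in\operatorname{gr}(T)$, let $a(z)$ be the supremum of
$$
\sum_{i=0}^{n-1}\big(\langle x_i^*,x_{i+1}-x_i\rangle-\delta^2\big)
$$
over all chains $z_0,z_1,\dots,z_n=z$ in $\operatorname{gr}(T)$, where $z_i=(x_i,x_i^*)$. Closing a chain to a cycle shows that $a(z)$ is finite. Extending a chain by one point gives
$$
a(y,y^*)\ge a(x,x^*)+\langle x^*,y-x\rangle-\delta^2 .
$$
Define $h(y):=\sup\{a(x,x^*)+\langle x^*,y-x\rangle:(x,x^*)\in\operatorname{gr}(T)\}$. This function is convex and lower semicontinuous, and $h(x)\le a(x,x^*)+\delta^2$ for $(x,x^*)\in\operatorname{gr}(T)$. Hence $h$ is proper and Theorem 2.4 applies at every point of $\operatorname{gr}(T)$. □

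**Proposition 3.2.** *Let $1\le\gamma\le2$ and $\varepsilon>0$. Then $H_X^\gamma(\varepsilon)\le2\sqrt\varepsilon$. If $X$ is $p$-convexifiable, then $H_X^\gamma(\varepsilon)\le C\varepsilon^{p/(2p-\gamma)}$, where $C$ depends only on $X$ and $p$.*

*Proof.* The first assertion follows from Lemma 3.1, since $\varepsilon\|x-y\|^\gamma\le4\varepsilon$ on $B_X$.

For the second, put $\delta:=\varepsilon^{p/(2p-\gamma)}$. Considering $t\le\delta^{1/p}$ and $t\ge\delta^{1/p}$ separately, we get
$$
\varepsilon t^\gamma\le\delta^2+\delta t^p,\qquad t\ge0.\tag{3}
$$
By (1), every cycle in $B_X$ satisfies $\sum\langle j(x_i),x_{i+1}-x_i\rangle\le-\sum\|x_{i+1}-x_i\|^p$. So if $T$ is cyclically $\theta_{\varepsilon,\gamma}$-monotone and $D(T)\subseteq B_X$, then $T+\delta j$ satisfies the hypothesis of Lemma 3.1. Therefore $d_c(T)\le(1+\sup_{B_X}\|j\|)\delta$. □

## 4. Uniform convexity and separated sets

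Throughout this section, $E$ is a nonzero Banach space.

**Definition 4.1.** For $0<r\le1$, let $\Lambda_E(r)\in[0,\infty]$ be the infimum of the numbers $L$ with the following property. For every finite $r$-separated set $S\subseteq B_E$ there are $a_y\in\mathbb R$ and $v_y\in LB_{E^*}$, $y\in S$, such that
$$
a_z\ge a_y+\langle v_y,z-y\rangle+1\qquad\text{for all distinct }y,z\in S.\tag{4}
$$

Clearly $\Lambda_E$ is nonincreasing.

**Lemma 4.2.** (i) *$\Lambda_E(r)\ge1/(2r^2)$.*

(ii) *If $E$ is not superreflexive, then $\Lambda_E(1/4)=\infty$.*

*Proof.* (i): Let $\|u\|=1$, $m=\lfloor1/r\rfloor$ and $S=\{kru:0\le k\le m\}$. Adding the two inequalities (4) for consecutive points shows that $\langle v_y,u\rangle$ increases by at least $2/r$ at each step. Hence $L\ge m/r\ge1/(2r^2)$.

(ii): Take $n=2^m$ in Theorem 2.5(iv). For each dyadic interval $I\subseteq\{1,\dots,n\}$, let $y_I$ be the average of $x_k$ over $k\in I$. If $I$ lies to the left of $J$, the functional $x^*_{\min J}$ shows that $\|y_I-y_J\|\ge1/2$. If $J\subsetneq I$, let $i$ be the first element of the right half of $I$. Then $\langle x_i^*,y_I\rangle=1/4$ and $\langle x_i^*,y_J\rangle\in\{0,1/2\}$. So the points $y_I$ form a $1/4$-separated set.

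By (4), the mean of $a$ over the two halves of $I$ exceeds its value at $y_I$ by at least $1$. Also, (4) implies that the values of $a$ differ by at most $2L$. Hence $L\ge m/2$ for every $m$. □

The following theorem is the core of the paper. Its hypothesis concerns a single value of $r$.

**Theorem 4.3.** *Let $p\ge2$. If $\Lambda_E(r)<\frac1{36}(72r)^{-p}$ for some $r\in(0,1/4]$, then $E$ is $p$-convexifiable.*

We shall cut an arbitrary dyadic martingale into blocks, each of which stays near a subspace of bounded dimension. The points at which the blocks end are so spread out that a random sample of them is separated, and this lets (4) bound the number of blocks. The sampling is in the spirit of Maurey's empirical method [24].

*Proof.* Put $L:=\frac1{36}(72r)^{-p}$. By Lemma 4.2, $L>8$ and $E$ is superreflexive. By Theorem 2.5(i) and (2), there are $s,C_0<\infty$ such that every finite martingale in $B_E$ satisfies
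$$
\sum_k\mathbb E\|M_k-M_{k-1}\|^s\le C_0.\tag{5}
$$
Let $K:=\lceil8L\rceil\le9L$, and choose $m$ from Theorem 2.5(iii) for $\tau=1/(8L)$. Set
$$
W:=1+m+\dots+m^K,\qquad\rho:=\frac1{8W^2},\qquad D:=\frac{1+C_0r^{-s}}{\rho}.
$$

A *tree of depth $n$* is a family $(x_t)$ indexed by the sequences $t$ of at most $n$ signs, such that $x_{t\pm}=x_t\pm d_t$. A uniformly random branch $t_0,\dots,t_n$ gives a martingale $(x_{t_k})$. Define
$$
C_n:=\sup\ \mathbb E\sum_{k<n}\|d_{t_k}\|^p,
$$
where the supremum is over all trees of depth $n$ in $B_E$. Since $\|d_t\|\le1$, we have $C_n\le n$. We shall bound $C_n$ independently of $n$. Fix a tree of depth $n$ in $B_E$. Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given that the branch passes through $t$.

*Step 1: the blocks.* Call $y\in E$ *$t$-heavy* if, with $\mathbb P_t$-probability greater than $\rho$, the martingale visits $B(y,r)$ at or after $t$.

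Let $Y$ be a finite $3r$-separated set of $t$-heavy points. The balls $B(y,r)$, $y\in Y$, are at mutual distance at least $r$. Starting from $t$, observe the martingale at the successive times when it enters one of these balls for the first time, using the time $n$ when no such entry remains. Applying (5) to the observed martingale shows that the expected number of balls visited is at most $1+C_0r^{-s}$. Hence $|Y|\le D$.

Consequently there is a maximal $3r$-separated set $Y_t$ of $t$-heavy points, and $|Y_t|\le D$. Put
$$
U_t:=\bigcup_{y\in Y_t}B(y,4r).
$$
By maximality, $U_t$ contains $B(y,r)$ for every $t$-heavy $y$. In particular $x_t\in U_t$.

Starting at $t$, follow the branch up to the first node whose point is outside $U_t$. Call this node $t'$, and say that an *exit* occurs. If there is no such node, let $t'$ be the leaf of the branch. The *block* of $t$ consists of the nodes of the branch from $t$ up to, but not including, $t'$. By optional stopping $\mathbb E_tx_{t'}=x_t$. Moreover,
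$$
\mathbb P_t\big(\text{an exit occurs and }x_{t'}\in B(y,r)\big)\le\rho\qquad\text{for every }y\in E.\tag{6}
$$
Indeed, the event is empty if $y$ is $t$-heavy, and otherwise (6) holds by definition.

After an exit we begin a new block at $t'$, and so on. Let $\nu$ be the total number of exits.

*Step 2: the number of blocks.* We claim that, for every node $t$, the procedure started at $t$ satisfies
$$
\mathbb P_t(\nu\ge K)\le1/2.\tag{7}
$$

Consider a population with generations $0,\dots,K$, in which each individual before generation $K$ has $m$ children. It has $W$ members. Every individual is placed at a node of the tree and is either *active* or *stopped*. Its *position* is the point of $B_E$ at that node. The ancestor is active and is placed at $t$. The children of an active individual at $u$ are placed at independent copies of $u'$, and each child is active exactly when the corresponding exit occurs. The children of a stopped individual are stopped and stay at the same node.

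Let $\pi_k$ be the proportion of active individuals in generation $k$. Then $\pi_k$ is nonincreasing in $k$, and $\mathbb E\pi_K=\mathbb P_t(\nu\ge K)$. For each individual of generation $k<K$, take the distance between its position and the mean position of its children. Let $\Delta_k$ be the average of these distances over the generation. The choice of $m$ gives $\mathbb E\Delta_k\le1/(8L)$.

Let $\mathcal G$ be the event that distinct active individuals have positions at distance at least $r$. Generate the individuals one at a time, generation by generation. By (6), a new individual is active and at distance less than $r$ from a specified earlier one with conditional probability at most $\rho$. Thus $\mathbb P(\mathcal G^c)\le W^2\rho=1/8$.

On $\mathcal G$, let $S$ be the set of active positions. Since $L>\Lambda_E(r)$, we can choose $a_y$ and $v_y$ as in (4). The function
$$
\varphi(x):=\max_{y\in S}\{a_y+\langle v_y,x-y\rangle\}
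$$
is $L$-Lipschitz, and $\varphi(y)=a_y$ for $y\in S$. If an active individual at position $y$ has a child at position $z$, then
$$
\varphi(z)\ge\varphi(y)+\langle v_y,z-y\rangle+\mathbf 1_{\{\text{the child is active}\}}.
$$
For a stopped parent, $\varphi(z)=\varphi(y)$. Hence the average of $\varphi$ increases by at least $\pi_{k+1}-L\Delta_k$ from generation $k$ to generation $k+1$. The oscillation of $\varphi$ on $B_E$ is at most $2L$. Therefore, on the whole probability space,
$$
K\pi_K\le2L+L\sum_{k<K}\Delta_k+K\mathbf 1_{\mathcal G^c}.
$$
Taking expectations and dividing by $K$, we get $\mathbb E\pi_K\le\frac14+\frac18+\frac18$. This proves (7).

Restarting after every $K$ exits gives $\mathbb P(\nu\ge iK)\le2^{-i}$ for the procedure started at the root. So the expected number of blocks is
$$
\mathbb E(1+\nu)\le2K\le18L.\tag{8}
$$

*Step 3: the contribution of one block.* Fix $t$. Let $V:=\operatorname{span}Y_t$, and let $Q:E\to E/V$ be the quotient map. Every node $u$ of the block of $t$ satisfies $\|Qx_u\|<4r$. If in addition $\|Qd_u\|\ge8r$, then both successors of $u$ have points outside $U_t$, so $u$ is the last node of the block.

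Define a tree in $E/V$ with root $Qx_t$ as follows. Its difference at $u$ is $Qd_u$ if $u$ belongs to the block and $\|Qd_u\|<8r$, and is zero otherwise. Whether $u$ belongs to the block depends only on $u$, so this tree is well defined. It lies in the open ball of radius $12r$. Lift its leaves to $12rB_E$ and define the other points by averaging. The lifted tree is mapped onto the given one by $Q$, so its differences have norms at least as large. At most one term has been omitted along each branch, and it is at most $1$. Hence
$$
\mathbb E_t\sum_{u\text{ in the block}}\|Qd_u\|^p\le(12r)^pC_n+1.\tag{9}
$$

Since $\dim V\le D$, a $1/2$-net in the unit sphere of $V$ gives $f_1,\dots,f_J\in B_{E^*}$, with $J\le5^D$, such that $\|v\|\le2\max_i|f_i(v)|$ on $V$. Comparing $d\in E$ with a nearest point of $V$, we obtain $\|d\|\le3\|Qd\|+2\max_i|f_i(d)|$. As $p\ge2$, it follows that
$$
\|d\|^p\le6^p\|Qd\|^p+4^p\sum_{i=1}^Jf_i(d)^2,\qquad d\in B_E.
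$$
The differences of a scalar martingale are orthogonal, so $\mathbb E_t\sum_uf_i(d_u)^2\le1$ for each $i$, the sum being taken along the branch from $t$. Together with (9), this yields
$$
\mathbb E_t\sum_{u\text{ in the block}}\|d_u\|^p\le(72r)^pC_n+A,\qquad A:=6^p+4^p5^D.\tag{10}
$$

*Step 4: the norm.* The blocks partition the non-leaf nodes of the branch, and each block begins at a stopping time. By (8) and (10),
$$
C_n\le18L\big((72r)^pC_n+A\big)=\tfrac12C_n+18LA.
$$
Hence $C_n\le36LA$ for all $n$.

We finish as in [23]. For $x\in B_E$, let $G(x)$ be the supremum of $\mathbb E\sum_k\|d_{t_k}\|^p$ over all finite trees in $B_E$ with root $x$. Then $G$ is bounded and even. Joining two trees at a common root shows that $\psi:=G(0)-G$ satisfies
$$
\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\Big\|\frac{x-y}2\Big\|^p,\qquad x,y\in B_E.\tag{11}
$$
Taking $y=-x$ gives $\psi(x)\ge\|x\|^p$. Being bounded and midpoint convex, $\psi$ is convex and Lipschitz on $\frac34B_E$. Therefore
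$$
U:=\{x\in B_E:\psi(x)\le2^{-p}\}\subseteq\tfrac12B_E
$$
is a closed, convex, symmetric neighbourhood of $0$. By (11) and the Lipschitz property, there is $c>0$ such that, for $x,y\in U$, the set $U$ contains the ball of radius $c\|x-y\|^p$ about $(x+y)/2$. Thus the Minkowski functional of $U$ is an equivalent norm with modulus of convexity of power type $p$. □

**Corollary 4.4.** *If $q:=q(E)<\infty$, then*
$$
\Lambda_E(r)\ge b_qr^{-q}\quad\text{for all }0<r\le1/4,\qquad\text{where }b_q:=\tfrac1{36}72^{-q}.
$$

*Proof.* For $q=2$ use Lemma 4.2(i). For $q>2$, Theorem 4.3 gives $\Lambda_E(r)\ge\frac1{36}(72r)^{-p}$ for every $p\in[2,q)$. Let $p\to q$. □

## 5. The stability exponent

We now show that stability produces the inequalities (4). Let $\dim X\ge2$. Choose $u\in X$ and $u^*\in X^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$, and put $E:=\ker u^*$.

**Lemma 5.1.** *Let $1\le\gamma\le2$, $0<\varepsilon\le1$, $0<r\le1$ and $\kappa:=(\varepsilon r^\gamma/32)^{1/2}$. Suppose that $\Lambda_E(r)>1/(10\kappa)$. Then there is a cyclically $\theta_{\varepsilon,\gamma}$-monotone operator $T$, with finite graph and $D(T)\subseteq B_X$, such that $d_c(T)\ge\kappa/10$. If $\gamma=1$, one can arrange that $\operatorname{gr}(T)\subseteq\operatorname{gr}(\partial^Cf)$ for a Lipschitz $\theta_{\varepsilon,1}$-convex function $f:X\to\mathbb R$.*

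*Proof.* Let $S\subseteq B_E$ be finite and $r$-separated, and let $\chi:S\to\{-1,1\}$. Define $T_\chi$ to be the operator whose graph consists of the points
$$
x_y:=\tfrac12y+\kappa\chi(y)u,\qquad x_y^*:=-\kappa\chi(y)u^*,\qquad y\in S.
$$
Then $x_y\in B_X$. The projection onto $E$ along $u$ has norm at most $2$, so $\|x_z-x_y\|\ge r/4$ for $z\ne y$. Consequently
$$
\langle x_y^*,x_z-x_y\rangle=\kappa^2\big(1-\chi(y)\chi(z)\big)\le\frac{\varepsilon r^\gamma}{16}\le\varepsilon\|x_z-x_y\|^\gamma.\tag{12}
$$
Hence $T_\chi$ is cyclically $\theta_{\varepsilon,\gamma}$-monotone.

If $\gamma=1$, set
$$
f(x):=\max_{y\in S}\Big\{\langle x_y^*,x-x_y\rangle-\frac\varepsilon2\|x-x_y\|\Big\}.
$$
The triangle inequality gives
$$
(1-\lambda)\|a\|+\lambda\|b\|\le\|(1-\lambda)a+\lambda b\|+2\lambda(1-\lambda)\|a-b\|.
$$
So each term in the maximum is $\theta_{\varepsilon,1}$-convex, and the same is true of $f$. At $x_z$, the term with $y=z$ is zero, while all other terms are at most $\varepsilon r/16-\varepsilon r/8<0$. Thus $f$ agrees with that term near $x_z$, and $x_z^*\in\partial^Cf(x_z)$.

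Suppose now that $d_c(T_\chi)<\delta:=\kappa/10$ for all $S$ and $\chi$. Fix $S$. For each $\chi$ there are a convex function $h$ and vectors $\xi_y\in\delta B_X$, $w_y\in\delta B_{X^*}$ such that $x_y^*+w_y\in\partial h(x_y+\xi_y)$. Put $\alpha_y:=h(x_y+\xi_y)$. Expanding the subgradient inequality and using the equality in (12), we obtain
$$
\begin{aligned}
\alpha_z-\alpha_y&\ge\langle x_y^*+w_y,\;x_z-x_y+\xi_z-\xi_y\rangle\\
&\ge\kappa^2\big(1-\chi(y)\chi(z)\big)+\tfrac12\langle w_y,z-y\rangle-4\kappa\delta-2\delta^2.
\end{aligned}
$$
Here $4\kappa\delta+2\delta^2\le\kappa^2/2$. Average over all $\chi$, and denote averages by bars. For $z\ne y$ we get
$$
\bar\alpha_z-\bar\alpha_y\ge\tfrac12\langle\bar w_y,z-y\rangle+\tfrac12\kappa^2.
$$
This is (4) with $a_y=2\bar\alpha_y/\kappa^2$ and $v_y=\bar w_y|_E/\kappa^2$. Hence $\Lambda_E(r)\le\delta/\kappa^2=1/(10\kappa)$, a contradiction. □

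Here is the main result.

**Theorem 5.2.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $1\le\gamma\le2$ and $0<\varepsilon\le1$.*

(i) *If $X$ is not superreflexive, then*
$$
\frac{\sqrt\varepsilon}{230}\le H_X^\gamma(\varepsilon)\le2\sqrt\varepsilon.
$$

(ii) *If $X$ is superreflexive and $q=q(X)$, then for every $p>q$ there is $C_p$, independent of $\varepsilon$, such that*
$$
\frac{b_q}{320}\,\varepsilon^{q/(2q-\gamma)}\le H_X^\gamma(\varepsilon)\le C_p\,\varepsilon^{p/(2p-\gamma)}.
$$
*One may take $p=q$ if $X$ is $q$-convexifiable.*

*In particular, $\log H_X^\gamma(\varepsilon)/\log\varepsilon$ tends to $1/2$ in case* (i) *and to $q/(2q-\gamma)$ in case* (ii)*, as $\varepsilon\to0$. For $\gamma=1$, the lower bounds are realized by the restrictions to $B_X$ of Clarke subdifferentials of Lipschitz $\theta_{\varepsilon,1}$-convex functions on $X$.*

*Proof.* The upper bounds are contained in Proposition 3.2. For the lower bounds, recall that $q(E)=q(X)$.

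(i): By Lemma 4.2(ii), Lemma 5.1 applies with $r=1/4$. In this case $\kappa\ge\sqrt{\varepsilon/512}\ge\sqrt\varepsilon/23$.

(ii): Put $\alpha:=q/(2q-\gamma)\le1$ and $r:=(b_q^2\varepsilon/32)^{1/(2q-\gamma)}$. Then $r\le b_q^{1/q}<1/4$, and the number $\kappa$ of Lemma 5.1 equals $r^q/b_q$. Corollary 4.4 gives $\Lambda_E(r)\ge1/\kappa$. Hence
$$
H_X^\gamma(\varepsilon)\ge\frac\kappa{10}=\frac1{10b_q}\Big(\frac{b_q^2\varepsilon}{32}\Big)^\alpha\ge\frac{b_q}{320}\,\varepsilon^\alpha.
$$

The assertion for $\gamma=1$ follows from the last part of Lemma 5.1, since enlarging a graph does not decrease $d_c$. □

**Corollary 5.3.** *Let $\dim X\ge2$ and $1\le\gamma\le2$. The following are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *$H_X^\gamma(\varepsilon)<\sqrt\varepsilon/230$ for some $\varepsilon\in(0,1]$.*

(iii) *$H_X^\gamma(\varepsilon)=O(\varepsilon^\beta)$ as $\varepsilon\to0$, for some $\beta>1/2$.*

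*Proof.* Apply Theorem 5.2, noting that $p/(2p-\gamma)>1/2$ for every finite $p\ge2$. □

The decomposition of Páles [21] has no uniform analogue in any higher dimension.

**Corollary 5.4.** *If $\dim X\ge2$, there is no constant $C$ such that, for every $\varepsilon>0$, every Lipschitz $\theta_{\varepsilon,1}$-convex function on $X$ is the sum of a convex function and a $C\varepsilon$-Lipschitz function.*

*Proof.* If $f=h+\varphi$ is such a decomposition, then $\partial^Cf(x)\subseteq\partial h(x)+C\varepsilon B_{X^*}$ for all $x$. So $d_c(\partial^Cf)\le C\varepsilon$. This contradicts Theorem 5.2 for small $\varepsilon$, because the exponent there is at most $2/3$ when $\gamma=1$. □

Corollary 4.4 also gives the optimal exponent in the theorem of [6]. Let $R_X(r)$ be the infimum of the numbers $L$ such that every $1$-Lipschitz function on $B_X$ is uniformly within $r$ of a difference of two $L$-Lipschitz convex functions on $B_X$.

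**Corollary 5.5.** *If $X\ne\{0\}$ is superreflexive, then*
$$
\lim_{r\to0}\frac{\log R_X(r)}{\log(1/r)}=q(X)-1.
$$

*Proof.* Let $p>q(X)$, take $g$ and $j$ from (1), and put $\lambda:=r^{1-p}$. For a $1$-Lipschitz function $f$ on $B_X$, we use a regularization of the kind introduced in [6]:
$$
f_\lambda(x):=\inf_{y\in B_X}\big\{f(y)+\lambda\big(g(x)-g(y)-\langle j(y),x-y\rangle\big)\big\}.
$$
Since $t-\lambda t^p\le r$ for $t\ge0$, we have $f-r\le f_\lambda\le f$. Both $\lambda g$ and $\lambda g-f_\lambda$ are convex and $C\lambda$-Lipschitz on $B_X$. Hence $R_X(r)\le Cr^{1-p}$.

Conversely, let $r\le1/32$ and $L>R_X(r)$. Let $S\subseteq B_X$ be finite and $8r$-separated. For $\chi:S\to\{-1,1\}$, extend $4r\chi$ to a $1$-Lipschitz function $f$ on $B_X$. Choose convex $L$-Lipschitz functions $h_1,h_2$ with $|f-(h_1-h_2)|\le r$, and extend them to $X$ with the same convexity and Lipschitz properties. Take $v_y\in\partial h_2(y)$ if $\chi(y)=-1$, and $v_y\in\partial h_1(y)$ otherwise. In both cases,
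$$
(h_1+h_2)(z)-(h_1+h_2)(y)\ge2\langle v_y,z-y\rangle+|f(z)-f(y)|-2r,\qquad y,z\in S.
$$
For $z\ne y$, the average of $|f(z)-f(y)|$ over $\chi$ is $4r$. Averaging and dividing by $2r$ gives $\Lambda_X(8r)\le L/r$. By Corollary 4.4, $R_X(r)\ge b_q8^{-q}r^{1-q}$, where $q=q(X)$. □

## 6. θ-monotone operators and reflexivity

Lemma 3.1 holds in every Banach space. In this section we show that its counterpart for monotone operators holds in reflexive spaces but can fail in others.

For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z:=X\times X^*$, write
$$
\Pi(z):=\langle x^*,x\rangle,\qquad[z,w]:=\langle x^*,y\rangle+\langle y^*,x\rangle.
$$
Put $\theta_{\varepsilon,0}(x,y):=-\varepsilon/\|x-y\|$ for $x\ne y$, and $\theta_{\varepsilon,0}(x,x):=0$. Then $T$ is $\theta_{\varepsilon,0}$-monotone exactly when $\Pi(z-w)\ge-\varepsilon$ for all $z,w\in\operatorname{gr}(T)$.

The next proposition is close to the results of Martínez-Legaz and Svaiter [20]. We give a direct proof by the duality method of [28].

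**Proposition 6.1.** *If $X$ is reflexive and $T$ is $\theta_{\varepsilon,0}$-monotone, then $d_m(T)\le\sqrt\varepsilon$.*

*Proof.* Let $A:=\operatorname{gr}(T)$. By Zorn's lemma, there is a set $M\subseteq Z$ which is maximal among the monotone sets satisfying $\Pi(w-a)\ge-\varepsilon/2$ for all $w\in M$ and $a\in A$. Put $c:=0$ on $M$ and $c:=\varepsilon/2$ on $A\setminus M$. Then $\Pi(z-w)+c(z)+c(w)\ge0$ for $z,w\in A\cup M$.

Fix a point of $A$. After a translation we may assume that it is $0$. Give $Z$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$, so that $|\Pi|\le\frac12\|\cdot\|^2$ and $[\cdot,\cdot]$ identifies $Z^*$ with $Z$. For a convex combination $\bar z=\sum\lambda_iz_i$ of points of $A\cup M$,
$$
\sum_i\lambda_i(\Pi+c)(z_i)-\Pi(\bar z)=\frac12\sum_{i,k}\lambda_i\lambda_k\big(\Pi(z_i-z_k)+c(z_i)+c(z_k)\big)\ge0.
$$
Thus the convex envelope of $(\Pi+c)|_{A\cup M}$ majorizes $-\frac12\|\cdot\|^2$. The sandwich theorem gives $w\in Z$ such that
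$$
\Pi(z)+c(z)\ge[w,z]+\tfrac12\|w\|^2,\qquad z\in A\cup M.
$$
It follows that $\Pi(z-w)+c(z)\ge\Pi(w)+\frac12\|w\|^2\ge0$ on $A\cup M$. By maximality, $w\in M$. Taking $z=0$ gives $\|w\|^2\le\varepsilon$. □

**Remark 6.2.** Let $X$ be $p$-convexifiable and $1\le\gamma\le2$, and let $T$ be $\theta_{\varepsilon,\gamma}$-monotone with $D(T)\subseteq B_X$. Put $\delta=\varepsilon^{p/(2p-\gamma)}$. By (1) and (3), $T+\delta j$ is $\theta_{\delta^2,0}$-monotone. Hence $d_m(T)\le C\varepsilon^{p/(2p-\gamma)}$. The lower bounds of Theorem 5.2 concern $d_c$, and we do not claim them for $d_m$.

We shall use two further facts.

(a) Closed subspaces and finite products of Asplund spaces are Asplund. Every nonempty bounded subset of the dual of an Asplund space has weak\* slices of arbitrarily small diameter [22].

(b) Every weakly Cauchy sequence which is not weakly convergent has a subsequence $(b_k)$ such that $b_1,\,b_2-b_1,\,b_3-b_2,\dots$ is a seminormalized basic sequence [27, Section 2].

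**Theorem 6.3.** *Suppose that $X$ and $X^*$ are Asplund spaces. The following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *$d_m(T)\le\sqrt\varepsilon$ for every $\varepsilon>0$ and every $\theta_{\varepsilon,0}$-monotone operator $T$.*

(iii) *There is $R<\infty$ such that $d_m(T)<R$ for every $\theta_{1,0}$-monotone operator $T$.*

*Proof.* Proposition 6.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds and that $X$ is not reflexive. We use a skew linear relation modelled on the operator of Gossez [9]; see also [3].

The space $X$ has a separable nonreflexive subspace, and the dual of this subspace is separable. So $X$ contains a weakly Cauchy sequence which is not weakly convergent. By (b), it contains a seminormalized, weakly null basic sequence $(e_k)$ with bounded partial sums. Let $Y$ be its closed span, let $P_n$ be the basis projections on $Y$, and let $e_k^*\in X^*$ be norm-preserving extensions of the coefficient functionals. Choose $K$ which bounds all the numbers $\|P_n\|$, $\|e_n^*\|$ and $\|e_1+\dots+e_n\|$.

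Fix $\sigma>2KR$ and put $\lambda:=\sigma^{-2}$. Define
$$
l_k:=\big(\lambda(e_k+e_{k+1}),\,e_k^*-e_{k+1}^*\big),\qquad N:=\operatorname{span}\{l_k:k\ge1\}+(\{0\}\times Y^\perp),
$$
and $z_0:=\sigma(\lambda e_1,-e_1^*)$. Direct computation shows that $[\cdot,\cdot]$ vanishes on $N\times N$, that $[z_0,\cdot]$ vanishes on $N$, and that $\Pi(z_0)=-1$. Hence $A:=N\cup(z_0+N)$ is the graph of a $\theta_{1,0}$-monotone operator. Give $Z$ the maximum norm. By (iii), there is a map $b:A\to RB_Z$ such that $\{a+b(a):a\in A\}$ is monotone.

Let $0<\eta<1$. The closure of $N$ is Asplund, and the functionals $[b(a),\cdot]|_N$ form a bounded subset of its dual. By (a), this set has a weak\* slice of diameter less than $\eta$. By density we may assume that the slice is defined by some $h\in N$. Choose $a_0\in A$ whose functional belongs to the slice. For $a\in\{0,z_0\}$, monotonicity gives, as $t\to+\infty$,
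$$
0\le\Pi\big(th+a-a_0+b(a+th)-b(a_0)\big)=t\,[h,\,b(a+th)-b(a_0)]+O(1).
$$
So for large $t$, the functionals of both $th$ and $z_0+th$ belong to the slice. For such a $t$, the vector $w:=b(z_0+th)-b(th)$ satisfies
$$
\|w\|\le2R,\qquad\big\|[w,\cdot]|_N\big\|\le\eta,\qquad\Pi(z_0+w)\ge0.
$$

Write $z_0+w=(x,x^*)$. By the Hahn–Banach theorem, there is $(\xi,\xi^*)\in X^{**}\times X^*$ which annihilates $N$ and satisfies $\|\xi-x\|+\|\xi^*-x^*\|\le\eta$. In particular $\xi\in Y^{\perp\perp}=Y^{**}$. Thus $\operatorname{dist}(x,Y)\le\eta$, and there is $y\in Y$ with $\|\xi-y\|\le3\eta$.

Put $\alpha_k:=\langle\xi,e_k^*\rangle$ and $\beta_k:=\langle\xi^*,e_k\rangle$. Since $(\xi,\xi^*)$ annihilates $l_k$, we can define
$$
s_0:=\alpha_1-\lambda\beta_1,\qquad s_k:=\alpha_k+\lambda\beta_k=\alpha_{k+1}-\lambda\beta_{k+1}\quad(k\ge1).
$$
Then $s_k-s_{k-1}=2\lambda\beta_k$ and $s_k+s_{k-1}=2\alpha_k$. Summing, we get
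$$
s_n^2-s_0^2=4\lambda\langle\xi^*,P_n^{**}\xi\rangle,\qquad s_n-s_0=2\lambda\langle\xi^*,e_1+\dots+e_n\rangle.\tag{13}
$$
We have $\beta_n\to0$ and $\langle e_n^*,y\rangle\to0$, so $\limsup|s_n|\le3K\eta$.

Below, the implied constants do not depend on $\eta$. Since $P_ny\to y$,
$$
\liminf_n\,\langle\xi^*,P_n^{**}\xi\rangle\ge\langle\xi^*,y\rangle-O(\eta)\ge\Pi(z_0+w)-O(\eta)\ge-O(\eta).
$$
The first identity in (13) now gives $s_0^2=O(\eta)$. On the other hand, $\|\xi^*+\sigma e_1^*\|\le2R+\eta$, so the second identity gives
$$
s_0\ge2\lambda\big(\sigma-K(2R+\eta)\big)-3K\eta.
$$
For small $\eta$ these two estimates contradict $\sigma>2KR$. □

**Example 6.4.** The James space is nonreflexive and has separable bidual, so it and its dual are Asplund. By Theorem 6.3, it carries $\theta_{1,0}$-monotone operators at arbitrarily large distance from all monotone operators. Nevertheless, by Lemma 3.1, every cyclically $\theta_{1,0}$-monotone operator on it satisfies $d_c(T)\le1$.

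## References

[1] M. Alimohammady, M. H. Alizadeh, A. Jahangir, M. Ramazannejad and M. Roohi, *θ-monotone operators and bifunctions*, Filomat **36**(2022), 1819–1836.

[2] M. H. Alizadeh, N. Hadjisavvas and M. Roohi, *Local boundedness properties for generalized monotone operators*, J. Convex Anal. **19**(2012), 49–61.

[3] H. H. Bauschke, J. M. Borwein, X. Wang and L. Yao, *Construction of pathological maximally monotone operators on non-reflexive Banach spaces*, Set-Valued Var. Anal. **20**(2012), 387–415.

[4] J. Borwein, A. J. Guirao, P. Hájek and J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc. **137**(2009), 1081–1091.

[5] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16**(1965), 605–611.

[6] M. Cepedello Boiso, *Approximation of Lipschitz functions by Δ-convex functions in Banach spaces*, Israel J. Math. **106**(1998), 269–284.

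[7] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. **13**(1972), 281–288.

[8] T. Furuya, Y. Korolev and T. Yaguchi, *Approximation of maximally monotone operators: a graph convergence perspective*, arXiv:2605.12301 (2026).

[9] J.-P. Gossez, *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proc. Amer. Math. Soc. **35**(1972), 88–92.

[10] G. Grelier and M. Raja, *On uniformly convex functions*, J. Math. Anal. Appl. **505**(2022), 125442.

[11] D. H. Hyers and S. M. Ulam, *Approximately convex functions*, Proc. Amer. Math. Soc. **3**(1952), 821–828.

[12] A. Iusem, G. Kassay and W. Sosa, *An existence result for equilibrium problems with some surjectivity consequences*, J. Convex Anal. **16**(2009), 807–826.

[13] R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Stud. **69**(1972), 159–175.

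[14] R. C. James, *Nonreflexive spaces of type 2*, Israel J. Math. **30**(1978), 1–13.

[15] A. Jofré, D. T. Luc and M. Théra, *ε-subdifferential and ε-monotonicity*, Nonlinear Anal. **33**(1998), 71–90.

[16] A. Jourani, *Subdifferentiability and subdifferential monotonicity of γ-paraconvex functions*, Control Cybernet. **25**(1996), 721–737.

[17] N. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity **12**(2008), 221–240.

[18] G. Lancien, *On uniformly convex and uniformly Kadec–Klee renormings*, Serdica Math. J. **21**(1995), 1–18.

[19] S. László, *θ-monotone operators and θ-convex functions*, Taiwanese J. Math. **16**(2012), 733–759.

[20] J.-E. Martínez-Legaz and B. F. Svaiter, *Minimal convex functions bounded below by the duality product*, Proc. Amer. Math. Soc. **136**(2008), 873–878.

[21] Zs. Páles, *On approximately convex functions*, Proc. Amer. Math. Soc. **131**(2003), 243–252.

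[22] R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer (1993).

[23] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20**(1975), 326–350.

[24] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. 5, École Polytechnique.

[25] G. Pisier, Martingales in Banach Spaces, Cambridge University Press (2016).

[26] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17**(1966), 497–510.

[27] H. Rosenthal, *A characterization of Banach spaces containing $c_0$*, J. Amer. Math. Soc. **7**(1994), 707–748.

[28] S. Simons and C. Zălinescu, *A new proof for Rockafellar's characterization of maximal monotone operators*, Proc. Amer. Math. Soc. **132**(2004), 2969–2972.

[29] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16**(1991), 1127–1138.
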